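\documentclass[12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\begin{document}

\title{A Short Proof of the Folding Probability Bound in Unlimited Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers the probability that a modulo analog-to-digital
converter (ADC) preserves the first-order difference of a sinusoidal
mixture with random phases. Wang, Fang, Li and Leus bounded this
probability from below, modeling the modulo samples as uniform when the
range of the ADC is small. We prove their bound, in their model and with
their constant, by taking the expectation of one inequality: a signal of
bounded slope that meets a folding level must spend some time near it.
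The sampling condition of the original theorem and the independence
postulate in its proof are both unnecessary. We also show that the bound
is false if the uniform model is simply omitted. A second short argument
proves it without that model whenever the folding threshold is at most
$\pi/4$ times the smallest amplitude, and the constant $\pi/4$ is optimal.
\end{abstract}

\section{Introduction}
Line spectral estimation (LSE) is the task of finding the frequencies and
amplitudes of a sum of sinusoids from its samples. When strong and weak
components are present together, a conventional analog-to-digital
converter (ADC) may clip the former or fail to resolve the latter.
Unlimited sensing~\cite{BKR} avoids clipping by folding the input into
$[-\lambda,\lambda)$ before it is quantized. The folds must then be
undone by the recovery algorithm.

First-order differences are a common tool for this purpose, because they
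turn each fold into a spike. In~\cite{BKP} the spikes are located by a
Fourier--Prony method, and in~\cite{SME} by compressed sensing. First-order
differences are applied to LSE in~\cite{ZZQS}, and a deterministic
condition for detecting the folds is given in~\cite{NLA}. Wang, Fang, Li
and Leus~\cite{WFLL} treat the spikes as outliers in a robust sparse
recovery problem. Their main theorem~\cite[Theorem~2]{WFLL} supports this
by bounding the probability of a spike. Its proof models the modulo sample
as uniform and further postulates that it is independent of the increment
of the signal. It then computes a convolution in five cases and integrates
the result over three intervals. We know of no other proof. We refer
throughout to the arXiv version of~\cite{WFLL}, and have not seen the text
of the later journal version.

In this paper, we obtain the theorem by measuring the time that the signal
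spends near a folding level. The proof takes one paragraph and uses only
the intermediate value theorem and an exchange of expectation and
integral. The link between level crossings and occupation times is
classical. It underlies the formulas of Kac and Rice~\cite{Kac,Rice}; see
also Bulinskaya~\cite{Bul} and Geman and Horowitz~\cite{GH}. We borrow this
idea, but use none of their theorems.

The uniform model is an idealization, so we also ask what follows from the
random phases alone. Two examples show that the bound can then fail.
Nevertheless, it holds exactly once $\lambda$ is below an explicit
threshold. To prove this we advance one phase at a time, as in the
replacement method of Lindeberg~\cite{Lin}, and count the levels met by a
single sinusoid. Crossing rates of sinusoidal inputs have been computed
before in the study of level-crossing ADCs~\cite{JC}.

Section II collects two facts about folding, and Section III states the
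problem. The main theorem is in Section IV. Section V removes the uniform
model, and Section VI concludes. The proofs are in the appendices.

\section{Preliminaries}
For $\lambda>0$, the folding index and the modulo value of
$u\in\mathbb{R}$ are
\begin{align}
q(u)\triangleq\left\lfloor\frac{u}{2\lambda}+\frac12\right\rfloor,
\qquad
\mathcal{M}_\lambda(u)\triangleq u-2\lambda q(u)\in[-\lambda,\lambda).
\end{align}
We call the odd multiples of $\lambda$ \emph{levels}. Two facts are
immediate from the definition.
\begin{itemize}
\item[(F1)] For $u<v$, the number of levels in $(u,v]$ is $q(v)-q(u)$.
\item[(F2)] The distance from $u$ to the nearest level is
$\lambda-|\mathcal{M}_\lambda(u)|$.
\end{itemize}

\section{Problem Formulation}
With the notation of~\cite{WFLL}, let
\begin{align}
f(t)=\sum_{k=1}^K\beta_k\cos(\omega_kt+\varphi_k),
\qquad \beta_k\in\mathbb{R},\quad \omega_k\ge0,
\label{signal}
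\end{align}
and put $\omega\triangleq\max_k\omega_k$ and
$\bar\beta\triangleq\sum_k|\beta_k|\omega_k/\omega$. Differentiation gives
\begin{align}
|f'(t)|\le L\triangleq\sum_{k=1}^K|\beta_k|\omega_k=\omega\bar\beta .
\label{slope}
\end{align}
We take $L>0$, since otherwise $f$ is constant and there is nothing to
prove. For a sampling interval $\Delta T>0$, write $f_m=f(m\Delta T)$ and
$x_m=\mathcal{M}_\lambda(f_m)$. The first-order differences
$\tilde f_m=f_{m+1}-f_m$ and $\tilde x_m=x_{m+1}-x_m$ agree if and only if
$q(f_m)=q(f_{m+1})$.

Two assumptions are put in force in~\cite{WFLL} immediately before the main
theorem. They are Assumption~1 and equation~(31) of that paper; the
independence of the phases is used in its Appendix~A.

\begin{assumption}\label{as1}
The phases $\varphi_1,\dots,\varphi_K$ are independent and uniform on
$(-\pi,\pi]$.
\end{assumption}

\begin{assumption}[Uniform model]\label{as2}
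The modulo sample $x_m$ is uniform on $[-\lambda,\lambda)$.
\end{assumption}

A shift of time only rotates each phase. Under Assumption~\ref{as1},
therefore, $\mathcal{M}_\lambda(f(t))$ has the law of $x_m$ for every real
$t$. Assumption~\ref{as2} is adopted in~\cite{WFLL} as an approximate
consequence of Assumption~\ref{as1} for sufficiently small $\lambda$. In
this setting, \cite[Theorem~2]{WFLL} asserts that
\begin{align}
p\triangleq\Pr(\tilde f_m=\tilde x_m)\ \ge\ 1-\delta,
\qquad
\delta\triangleq\frac{\Delta T\omega\bar\beta}{2\lambda},
\label{goal}
\end{align}
provided that $\Delta T\le\lambda/(\omega\bar\beta)$, that is,
$\delta\le1/2$.

\section{Occupation-Time Based Approach}
\subsection{Motivation}
The folding index can change only if $f_m$ is within $L\Delta T$ of a
level. In the uniform model this gives $1-p\le2\delta$, which
misses~\eqref{goal} by a factor of two. The independence postulate
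of~\cite{WFLL} is one way to gain that factor. Another is to notice that
the signal is near a level both \emph{before and after} it meets it.

\subsection{Theoretical Analysis}
The first assertion below is the main theorem of~\cite{WFLL}, extended to
all sampling intervals. The second shows what becomes of it when $x_m$ is
not uniform.

\begin{theorem}\label{t1}
Under Assumptions~\ref{as1} and~\ref{as2}, the bound~\eqref{goal} holds for
every $\Delta T>0$. More generally, Assumption~\ref{as1} alone gives
\begin{align}
p\ge1-\rho\,\delta,\qquad
\rho\triangleq\liminf_{\epsilon\downarrow0}\,
\frac{\lambda}{\epsilon}\Pr(|x_m|\ge\lambda-\epsilon)\in[0,\infty].
\label{rho}
\end{align}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{appA}.
\end{IEEEproof}

Here $\rho$ compares the mass of $x_m$ near $\pm\lambda$ with that of the
uniform law. We do not claim that a mixture~\eqref{signal} satisfies
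Assumption~\ref{as2} exactly. The bound~\eqref{rho} involves no
idealization, and it shows that all one needs from the uniform model is
$\rho\le1$.

\begin{remark}
The proof in~\cite{WFLL} also takes $x_m$ to be independent of
$\tilde f_m$. If this is granted, one line suffices. The two differences
agree exactly when $x_m+\tilde f_m\in[-\lambda,\lambda)$, so conditioning
on $\tilde f_m$ and using~\eqref{slope} gives
\begin{align}
p=\mathbb{E}\max\left\{0,\,1-\frac{|\tilde f_m|}{2\lambda}\right\}
\ge1-\delta .
\end{align}
This is the familiar computation for Buffon's needle. However, that
independence is not among the hypotheses of~\cite[Theorem~2]{WFLL}, and
Theorem~\ref{t1} does not use it.
\end{remark}

\section{Phase-Replacement Based Approach}
\subsection{Motivation}
The statement of~\cite[Theorem~2]{WFLL} mentions the uniform phases but
does not repeat the uniform model. It could thus be read as
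claiming~\eqref{goal} under Assumption~\ref{as1} alone, for every
$\lambda$. On that reading it is false. In both examples below,
$\lambda=\Delta T=1$ and $m=0$.

\begin{example}\label{ex1}
Let $K=1$ and $1<\beta_1<4/\pi$. The function
$\theta\mapsto q(\beta_1\cos\theta)$ jumps at four points of the circle.
Let $\omega_1>0$ be smaller than every gap between them. Up to a null set,
$\tilde f_0\ne\tilde x_0$ exactly when the arc
$[\varphi_1,\varphi_1+\omega_1]$ contains one of these points. Hence
\begin{align}
1-p=\frac{4\omega_1}{2\pi}>\frac{\beta_1\omega_1}{2}=\delta .
\end{align}
For instance, if $\beta_1=2/\sqrt3$, the points are $\pm\pi/6$ and
$\pm5\pi/6$. With $\omega_1=\pi/4$ we get $1-p=1/2$, while
$\delta=\pi/(4\sqrt3)<0.46$.
\end{example}

A large folding number $\sum_k|\beta_k|/(2\lambda)$, which is the criterion
proposed in~\cite[Appendix~A]{WFLL}, does not restore the bound, even up to
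a constant factor.

\begin{example}\label{ex2}
Let $B$ be a positive odd integer, so that $B$ is a level. For $0<b<1/5$,
take
\begin{align}
f(t)=B\cos(bt/B+\varphi_1)+b\cos(\pi t+\varphi_2).
\end{align}
Then $\delta=(1+\pi)b/2<1/2$. If $|\varphi_1|\le\sqrt{b/B}$ and
$|\varphi_2|\le\pi/3$, we have
\begin{align}
f_0\ge B\Big(1-\frac{b}{2B}\Big)+\frac b2=B,
\qquad f_1\le B-\frac b2<B .
\end{align}
Thus $1-p\ge\sqrt{b/B}/(3\pi)$. However large $B$ is,
$(1-p)/\delta\to\infty$ as $b\downarrow0$.
\end{example}

\subsection{Theoretical Analysis}
The next result makes ``sufficiently small $\lambda$'' precise, and
gives~\eqref{goal} with no assumption on the law of $x_m$. Components of
zero amplitude are discarded.

\begin{theorem}\label{t2}
Under Assumption~\ref{as1}, if
\begin{align}
\lambda\le\frac{\pi}{4}\min_k|\beta_k|,
\label{small}
\end{align}
then~\eqref{goal} holds for every $\Delta T>0$.
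\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{appB}.
\end{IEEEproof}

By Example~\ref{ex1}, no larger constant can replace $\pi/4$, even when
$\delta\le1/2$. Since weak components matter in applications, we add a
supplement that allows any number of them. Neither theorem depends on it.

\begin{proposition}\label{p1}
Under Assumption~\ref{as1}, if $|\beta_k|\ge4\lambda/\pi$ for at least three
indices $k$, then~\eqref{goal} holds for every $\Delta T>0$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{appC}.
\end{IEEEproof}

\section{Conclusions}
We derived the folding probability bound of~\cite{WFLL} from a single
occupation-time inequality, with no sampling condition and no independence
between the modulo sample and the increment. Without the uniform model the
bound can fail. It remains true if all the amplitudes, or any three of
them, are at least $4\lambda/\pi$. We have not characterized all the
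mixtures for which it holds.

\appendices

\section{Proof of Theorem~\ref{t1}}\label{appA}
Fix $0<h<\lambda/L$. If $\tilde f_m\ne\tilde x_m$, then by (F1) and
continuity $f(t_0)$ is a level for some
$t_0\in[m\Delta T,(m+1)\Delta T]$. By~\eqref{slope}, $f(t)$ is within $Lh$
of that level whenever $|t-t_0|\le h$. So by (F2), for all values of the
phases,
\begin{align}
2h\,\mathbf{1}\{\tilde f_m\ne\tilde x_m\}
\le\int_{m\Delta T-h}^{(m+1)\Delta T+h}
\mathbf{1}\big\{|\mathcal{M}_\lambda(f(t))|\ge\lambda-Lh\big\}\,dt .
\end{align}
Since $\mathcal{M}_\lambda(f(t))$ has the law of $x_m$, taking expectations
gives
\begin{align}
1-p\le(\Delta T+2h)\,\frac{\Pr(|x_m|\ge\lambda-Lh)}{2h}.
\end{align}
Under Assumption~\ref{as2} the fraction equals $L/(2\lambda)$, and in
general its lower limit as $h\downarrow0$ is $\rho L/(2\lambda)$. Letting
$h\downarrow0$ proves~\eqref{goal} and~\eqref{rho}. \hfill$\blacksquare$

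\section{Proof of Theorem~\ref{t2}}\label{appB}
The angles $\theta_k\triangleq\omega_km\Delta T+\varphi_k$ are independent
and uniform on the circle. Pass from $f_m$ to $f_{m+1}$ in $K$ steps, where
step $k$ advances the $k$th angle along the arc
$[\theta_k,\theta_k+\omega_k\Delta T]$. During this step the sum equals
$s_k+\beta_k\cos\theta$, with $\theta$ on the arc and
\begin{align}
s_k\triangleq\sum_{i<k}\beta_i\cos(\theta_i+\omega_i\Delta T)
+\sum_{i>k}\beta_i\cos\theta_i
\end{align}
independent of $\theta_k$. If $\tilde f_m\ne\tilde x_m$, some step changes
the folding index.

Condition on $s_k$, and let $n_k$ be the number of levels in
$(s_k-|\beta_k|,\,s_k+|\beta_k|]$. There are at most $2n_k$ points of the
circle at which $s_k+\beta_k\cos\theta$ equals one of these levels. By (F1)
and continuity, step $k$ can change the folding index only if its arc
contains such a point. The arc contains a given point with probability at
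most $\omega_k\Delta T/(2\pi)$. The union bound now gives
\begin{align}
1-p\le\frac{\Delta T}{\pi}\sum_{k=1}^K\omega_k\,\mathbb{E}\,n_k .
\label{count}
\end{align}
Put $r_k\triangleq|\beta_k|/\lambda$. The levels are $2\lambda$ apart, so
$n_k\le\lceil r_k\rceil$. For $r\ge4/\pi$ we have
$\lceil r\rceil\le\pi r/2$: the ceiling is $2$ if $r\le2$, and is less than
$r+1<3r/2$ otherwise. Hence~\eqref{small} gives $n_k\le\pi r_k/2$, and the
right side of~\eqref{count} is at most
$\frac{\Delta T}{2}\sum_k\omega_kr_k=\delta$. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{p1}}\label{appC}
The derivation of~\eqref{count} did not use~\eqref{small}, so it suffices
to show $\mathbb{E}\,n_k\le\pi r_k/2$ for each $k$. This was done above for
$r_k\ge4/\pi$. For any other $k$, the sum $s_k$ contains three components
with $r_i\ge4/\pi$.

For uniform $\theta$, $\mathbb{E}\,e^{ja\cos\theta}$ is the Bessel function
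$J_0(a)$. It satisfies $|J_0(a)|\le1$, and
$|J_0(a)|\le\sqrt{2/(\pi a)}$ for $a>0$~\cite[Theorem~7.31.2]{Sz}. For each
integer $\ell\ne0$, independence therefore gives
\begin{align}
\big|\mathbb{E}\,e^{j\pi\ell s_k/\lambda}\big|
=\prod_{i\ne k}\big|J_0(\pi|\ell|r_i)\big|\le(2\pi|\ell|)^{-3/2}.
\end{align}
These expectations are the Fourier coefficients of the law of
$\mathcal{M}_\lambda(s_k)$. Since $\sum_{\ell\ge1}\ell^{-3/2}\le3$, that
law has a density bounded by
\begin{align}
\frac{1+6(2\pi)^{-3/2}}{2\lambda}<\frac{1.4}{2\lambda}.
\end{align}
As a function of $s_k$, the count $n_k$ has period $2\lambda$, and its
integral over a period is $2|\beta_k|$. Thus
$\mathbb{E}\,n_k\le1.4\,r_k\le\pi r_k/2$. \hfill$\blacksquare$

\end{document}
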